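# Federated Adversarial Learning: The Exact Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adversarial learning (FAL) asks clients that keep their own data to produce one model that fits every training example robustly. Existing theory studies whether particular gradient methods reach this goal. In this work, we determine how many bits any method has to exchange. Consider $n$ examples with binary labels that are $\delta$-separated on the unit sphere of $\mathbb R^d$, under $\ell_2$ perturbations of radius $\rho$. Put $r=1-\delta^2/2$ and $c=1-2\rho^2+\rho^4/2$. As $d\to\infty$ with $\log n=o(d)$, expected robust loss $\epsilon$ costs
$$(1-\epsilon\pm o(1))\,\frac{nd}{2}\log_2\frac{1-rc}{c-r}\quad\text{bits}.$$
The lower bound holds for every model class, every number of rounds and every even number of clients. A one-round protocol attains it on arbitrarily heterogeneous data and outputs a two-layer ReLU network. We also determine the information that the trained model itself must retain about the data. It is the same expression with $1-r$ in place of $1-rc$, so federation is strictly more expensive than pooling. Both lower bounds follow from a new sharp transport inequality, which extends the entropic Blaschke–Santaló inequality to dependent pairs.

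## 1 Introduction

Federated learning (FL) lets many clients train a common model while their examples stay on their own devices [MMR+17]. Its appeal rests on two expectations: the clients transmit much less than their data, and what they transmit reveals little about those data.

A deployed model should also withstand small perturbations of its input. Adversarial training [MMS+18] is the usual way to obtain this property, but experiments find it hard to combine with FL, especially when communication is limited [ZRSB20, SDCV21]. Li, Song and Yang [LSY22] formalized the combination as *federated adversarial learning* (FAL). Their goal is small robust training loss on any well-separated dataset, however it is divided among the clients. They analyze local adversarial training with averaging, in which each client repeatedly uploads a network much larger than its own dataset.

An analysis of one algorithm cannot say whether such costs are necessary. More local steps, sketched updates or an entirely different protocol might remove them. Without perturbations, $O(\log n)$ bits per example suffice in every dimension. This leads to the following question:

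> *How much must clients communicate, and how much must they reveal, in order to fit their data robustly?*

We answer both parts, including the leading constants. Our contributions are:

- We prove a communication lower bound for all interactive protocols and all models. We match it with one round of communication and a two-layer ReLU network of polynomial width. In the worst case, further rounds and further local computation save nothing to first order.
- We find the exact number of bits needed when all data are pooled. This is also the mutual information that a robust model must have with its training set, so secure aggregation cannot avoid it.
- We prove a sharp inequality for the Wasserstein distance between the marginals of a density $a_1(x)a_2(y)e^{\lambda\langle x,y\rangle}$. Such densities describe correlated Gaussian inputs after an arbitrary conversation. The case $\lambda=0$ gives Fathi's symmetrized Talagrand inequality [Fat18].

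## 2 Related Work

**Federated Adversarial Learning.** Convergence of adversarial training in wide networks was studied in [GCL+19, ZPD+20]. The latter introduced the separability condition used here, and [LSY22] carried that setting to FL. These works give no communication lower bounds. We take the problem from them but use none of their theorems.

**Robust Memorization.** A class that robustly fits all separated datasets has VC dimension $\Omega(nd)$ when $\rho$ is close to $\delta/2$ [GCL+19, LJZ+22]. Width and parameter bounds for other radii appear in [EYS25, KMY25]. Bubeck and Sellke [BS21] derive the scale $nd$ from isoperimetry, and [BBF+21, FKL25] prove information lower bounds for certain non-robust prediction tasks. The order $nd$ in our results is therefore expected. These arguments do not identify the rate, and they do not distinguish federated data from pooled data.

**Communication Complexity.** Our direct-sum step is that of [BBCR13, BR14]. Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] study interactive estimation of a Gaussian correlation, and also use the product form of the posterior given a transcript. Their bounds match at correlation zero and differ elsewhere. Our protocol uses quantization followed by binning, as in [WZ76, HLPS19]. Its messages play the role of distance-sensitive filters without false negatives, which were studied for Hamming distance in [GPSS17].

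**Transport Inequalities.** Fathi [Fat18] showed that his inequality is equivalent to the functional Blaschke–Santaló inequality. Courtade, Fathi and Mikulincer [CFM24] reproved it by running two martingales in opposite time directions, an idea that guided our proof. We work with a stochastic interpolant [ABV23] and the I-MMSE formula [GSV05]. Our inequality also bounds from below the suboptimality of an entropic transport plan, a quantity studied for small regularization in [MS23].

## 3 Problem Formulation

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\angle$ for angles. The quadratic Wasserstein distance between the laws of $X$ and $Y$ is $W_2(X,Y)$. Entropy $H$, differential entropy $h$, relative entropy $D$ and mutual information $I$ are in nats unless stated otherwise. The standard Gaussian measure is $\Gamma$. For $0\le\bar r<\bar c<1$, let
$$\Lambda(\bar r,\bar c):=\ln\frac{1-\bar r\bar c}{\bar c-\bar r}.$$

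### 3.2 Problem Setup

**Definition 3.1 (Dataset).** Let $\mathcal X$ be the unit sphere of $\mathbb R^d$. Each of $N$ clients holds $J$ examples in $\mathcal X\times\{\pm1\}$. Together these form $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$, where $n=NJ$. We call $\mathcal S$ *$\delta$-separated* if $\|x_i-x_j\|\ge\delta$ for all $i\ne j$.

The domain in [LSY22] is a sphere of radius $\sqrt3/2$ inside a hyperplane, so it reduces to ours by rescaling.

**Definition 3.2 (Robust loss).** Let $\mathcal B_2(x,\rho)=\{\tilde x\in\mathcal X:\|\tilde x-x\|\le\rho\}$. The worst-case robust loss of a Borel function $f:\mathcal X\to\mathbb R$ is
$$\mathcal L_{\mathcal A^*}(f):=\frac1n\sum_{i=1}^n\ \sup_{\tilde x\in\mathcal B_2(x_i,\rho)}|f(\tilde x)-y_i|.$$

Define angles by $\delta=2\sin(\alpha/2)$ and $\rho=2\sin(\theta/2)$. Throughout, $\delta$ and $\rho$ are fixed and
$$0<2\theta<\alpha<\pi/2,\qquad r:=\cos\alpha=1-\frac{\delta^2}2,\qquad c:=\cos2\theta=1-2\rho^2+\frac{\rho^4}2.$$
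The condition $2\theta<\alpha$ says that perturbation sets of $\delta$-separated points are disjoint. It holds whenever the parameter $\gamma=\delta(\delta-2\rho)$ of [LSY22] is positive.

### 3.3 Federated Protocols

**Definition 3.3 (Protocol).** The clients and the server share public randomness. Clients write bits on a common board. The board and the randomness determine who writes next, when to stop, and the final model $f$. Each bit may also depend on its writer's data.

The *cost* is the maximum, over all datasets, of the expected number of bits written. A protocol is *$\epsilon$-accurate* if $\mathbb E\,\mathcal L_{\mathcal A^*}(f)\le\epsilon$ on every $\delta$-separated dataset. Let $\mathsf C_N(\epsilon)$ be the infimum of the costs of $\epsilon$-accurate protocols.

Server broadcasts and all computation are free in this model. It includes finite-precision FedAvg with any local steps, sketching or client selection. The case $N=1$ describes pooled data, where the cost is the description length of the model.

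**Algorithm.** Our protocol rotates each example and cuts it into $B$ blocks of constant dimension. A *cone code* is a finite family of cones, with a rule that assigns to each vector a cone containing it. Appendix D gives the construction.

> **Algorithm 1: One-round FAL**
>
> *Public randomness:* a uniform sign $y_0$, a uniform orthogonal matrix, and an independent cone code for each block.
>
> **Procedure A. ClientUpdate.** For each local example $(x_i,y_i)$, send $y_i$. If $y_i=y_0$, also send the index of the cone $C_{i,l}$ assigned to block $l$ of $x_i$, for every $l\in[B]$.
>
> **Procedure B. ServerExecution.** For each encoded example, form the score $F_i$ in Eq. (5), which averages squared distances to the cones $C_{i,l}$. Output a two-layer ReLU network that approximates the thresholded sum in Eq. (6).

## 4 Our Result

Define two rates, in bits per coordinate per example:
$$R_{\rm fed}:=\frac12\log_2\frac{1-rc}{c-r},\qquad R_{\rm pool}:=\frac12\log_2\frac{1-r}{c-r}.$$

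**Theorem 4.1 (Federated adversarial learning).** Fix $\epsilon\in(0,1)$ and let $d\to\infty$ with $\log n=o(d)$.

(a) If $N$ is even, every $\epsilon$-accurate protocol has cost at least $(1-\epsilon-o(1))R_{\rm fed}\,nd$.

(b) For every $N$ and every fixed $\eta>0$, Algorithm 1 has cost at most $(R_{\rm fed}+\eta)nd$ for large $d$. Its expected robust loss is $o(1)$, uniformly over $\delta$-separated datasets. Clients use $O(d^2)$ arithmetic operations per example. The output is a two-layer ReLU network of width $\mathrm{poly}(n,d)$, where the polynomial depends on $\delta,\rho,\eta$.

Consequently, $\mathsf C_N(\epsilon)=(1-\epsilon\pm o(1))R_{\rm fed}\,nd$ for even $N$.

**Theorem 4.2 (Information in a robust model).** Suppose in addition that $n\to\infty$. Then
$$\mathsf C_1(\epsilon)=(1-\epsilon\pm o(1))R_{\rm pool}\,nd.$$
Moreover, there is a random dataset with i.i.d. features and fixed labels, $\delta$-separated with probability $1-o(1)$, with the following property. Every randomized learner with expected robust loss at most $\epsilon$ on all $\delta$-separated datasets satisfies $I(\mathcal S;f)\ge(1-\epsilon-o(1))R_{\rm pool}\,nd$ bits.

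**Discussion.** For small $\delta$, the rates are approximately
$$R_{\rm fed}\approx\frac12\log_2\frac{\delta^2+4\rho^2}{\delta^2-4\rho^2},\qquad R_{\rm pool}\approx\frac12\log_2\frac{\delta^2}{\delta^2-4\rho^2}.$$
Communication thus grows only logarithmically in $1/\gamma$, whereas the width bound in [LSY22] is exponential in $1/\gamma$. The ratio $R_{\rm fed}/R_{\rm pool}$ lies strictly between $1$ and $2$, and tends to $1+r$ as $\rho\to0$. For $\delta=1$ and $\rho=0.4$, the two rates are about $0.88$ and $0.69$.

The dependence on $d$ comes entirely from robustness. When $\rho=0$, the signs of $O(\log(n/\epsilon))$ public random projections distinguish all examples with probability $1-\epsilon/2$. Sending these signs with the labels is then enough.

The information bound in Theorem 4.2 concerns the released model. It therefore holds even if a trusted party does all the training.

## 5 Proof Sketch

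### 5.1 Existence of a one-round protocol

A client must describe a set that contains its example and stays more than angle $2\theta$ from examples it has never seen. Suppose it finds a random codeword at angle $\phi$ from its example. Another example is then at angle at least about $\psi$ from that codeword, where $\cos\psi=\cos\phi\cos\alpha$. We choose $\phi$ so that $\psi=\phi+2\theta$.

The client need not identify the codeword. It can name a group of about $(\sin\psi)^{-d}$ codewords, because the other members are unlikely to come near any example. This costs $d\ln(\sin\psi/\sin\phi)=d\Lambda(r,c)$ nats, and only one class has to transmit. Applying the code to small blocks makes it efficient.

### 5.2 Lower bound for interactive protocols

We give two different clients oppositely labelled examples obtained from correlated Gaussians $(X,Y)$. Given the transcript, their density has the form $a_1(x)a_2(y)e^{\lambda\langle x,y\rangle}$. A robust model forces the two marginals to be far apart. The next theorem shows that the conditional entropies must then be small.

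**Theorem 5.1 (Transport inequality).** Let $(X,Y)\in\mathbb R^d\times\mathbb R^d$ have density $a_1(x)a_2(y)e^{\lambda\langle x,y\rangle}$ with $\lambda\ge0$. Assume finite second moments and finite differential entropy. For every $\nu>0$ with $q:=\lambda\nu<1$,
$$W_2^2(X,Y)\le\mathbb E\|X-Y\|^2-\frac{2\nu d}{1+q}+\frac{2\nu}{(1+q)^2}\Big(d\ln(2\pi e\nu)-h(X|Y)-h(Y|X)\Big).$$

Equality holds when $a_1$ and $a_2$ are proportional to $e^{-\|\cdot\|^2/2\nu}$. For $\lambda=0$, $\nu=1$ and centered $X$, the statement becomes Fathi's inequality $W_2^2(X,Y)\le2D(X\|\Gamma)+2D(Y\|\Gamma)$.

**Combining the results.** Theorem 5.1 charges $d\Lambda(r,c)$ nats to each pair that is fitted robustly. A direct-sum argument adds these charges over $n/2$ pairs, and the total matches the one-round protocol. For pooled data we use the case $\lambda=0$ on a smaller sphere, and match it with noise shaped by the data.

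## 6 Conclusion

We have determined the communication needed for federated adversarial learning on separated data, and the information that the resulting model must retain. Both are a fixed number of bits for every coordinate of every example.

The results concern worst-case robust training loss in high dimension, with public randomness. They do not bound the cost of defeating one particular weak attack. For real labels in $[-1,1]$, we determine the federated rate only up to a factor of two (Remark D.4). Whether a gradient-based method can attain the optimal rate remains open.

# Appendix

**Roadmap.** Appendix A lists the tools we cite. Appendix B proves Theorem 5.1, and Appendix C derives both lower bounds from it. Appendix D analyzes Algorithm 1. Appendix E treats pooled data and completes the proofs.

## A Probability Tools

**Lemma A.1 (I-MMSE [GSV05], applied conditionally).** Let $X$ have finite second moment, and let $G$ be a standard Gaussian vector independent of $(X,Y)$. Put $M_{X|Y}(s)=\mathbb E\|X-\mathbb E[X\mid Y,\sqrt sX+G]\|^2$. Then
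$$\int_0^SM_{X|Y}(s)\,\mathrm ds=2I(X;\sqrt SX+G\mid Y).$$

**Lemma A.2 ([AGS08, Theorem 8.3.1]).** Let $(\mu_t)$ be a weakly continuous curve of probability measures with finite second moments. If $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in the sense of distributions, then $W_2(\mu_{t_0},\mu_{t_1})\le\int_{t_0}^{t_1}\|v_t\|_{L^2(\mu_t)}\,\mathrm dt$.

**Lemma A.3 (Channel simulation [LE18, proof of Theorem 1]).** Suppose a sender knows distributions $P,Q$ on a Euclidean space, and a receiver knows $Q$. With shared randomness, one prefix-free message lets the receiver output an exact sample from $P$. Its expected length is $k+O(\log(k+2))$ bits, where $k=D(P\|Q)/\ln2$.

We also use Hoeffding's inequality, Gaussian and $\chi^2$ tail bounds, and the Johnson–Lindenstrauss lemma. A $k\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt d$. On the unit sphere of $\mathbb R^b$, a cap of fixed angular radius $\phi\in(0,\pi/2)$ has measure $\omega_b(\phi)=(\sin\phi)^{b+o(b)}$.

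## B The Transport Inequality

### B.1 Proof of Theorem 5.1

Let $G_1,G_2$ be jointly Gaussian standard vectors with cross-covariance $qI$, independent of $(X,Y)$. For $t\in(0,1)$, put $\sigma_t=\sqrt{\nu t(1-t)}$ and
$$U=(1-t)X+qtY+\sigma_tG_1,\qquad V=q(1-t)X+tY+\sigma_tG_2.$$
We move from $X$ to $Y$ along
$$Z_t:=\frac{U+V}{1+q}=(1-t)X+tY+\frac{\sigma_t(G_1+G_2)}{1+q}.$$

**Step 1: a Markov chain.** Let $\Sigma=\begin{pmatrix}I&qI\\qI&I\end{pmatrix}$ and $z=((1-t)x,ty)$. Given $(X,Y)=(x,y)$, the vector $(U,V)$ has law $\mathcal N(\Sigma z,\sigma_t^2\Sigma)$. Up to a constant, its log-density at $w=(u,v)$ is
$$-\frac{w^\top\Sigma^{-1}w-2w^\top z+z^\top\Sigma z}{2\sigma_t^2}.$$
The only term involving both $x$ and $y$ is $-(q/\nu)\langle x,y\rangle=-\lambda\langle x,y\rangle$. It cancels the interaction in the density of $(X,Y)$. The joint density therefore factors into functions of $(x,u)$, $(u,v)$ and $(v,y)$, so $X-U-V-Y$ is a Markov chain.

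It follows that $X$ and $Y$ are independent given $(U,V)$, and that $\mathbb E[X|U,V]=\mathbb E[X|U,Y]$. Given $Y$, observing $U$ is equivalent to observing $\sqrt{s_t}X+G_1$, where $s_t:=(1-t)/(\nu t)$. With the symmetric argument for $Y$, this gives
$$\mathbb E\|X-\mathbb E[X|U,V]\|^2=M_{X|Y}(s_t),\qquad\mathbb E\|Y-\mathbb E[Y|U,V]\|^2=M_{Y|X}(s_{1-t}).\tag{1}$$

**Step 2: the velocity.** Differentiating $\mathbb E\varphi(Z_t)$ for test functions $\varphi$ shows that the law of $Z_t$ solves the continuity equation with $v_t(Z_t)=\mathbb E[\dot Z_t|Z_t]$. Define
$$T_t:=\frac1{1+q}\Big(\frac{U-X}t-\frac{V-Y}{1-t}\Big)=Y-X+\frac{\sigma_t}{1+q}\Big(\frac{G_1}t-\frac{G_2}{1-t}\Big).$$
Since $\dot\sigma_t=\frac{\sigma_t}2\big(\frac1t-\frac1{1-t}\big)$,
$$T_t-\dot Z_t=\frac{\sigma_t(G_1-G_2)}{2(1+q)t(1-t)}.$$
The centered vector $G_1-G_2$ is independent of $(X,Y,G_1+G_2)$. Hence $v_t(Z_t)=\mathbb E[T_t|Z_t]$. As $Z_t$ is a function of $(U,V)$, Jensen's inequality gives
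$$\mathbb E\|v_t(Z_t)\|^2\le\mathbb E\|T_t\|^2-\mathbb E\|T_t-\mathbb E[T_t|U,V]\|^2.$$

The second expression for $T_t$ yields
$$\mathbb E\|T_t\|^2=\mathbb E\|X-Y\|^2+\frac{\nu d}{(1+q)^2}\Big(\frac1t+\frac1{1-t}-2-2q\Big).$$
We compute the conditional variance from the first expression, using conditional independence and Eq. (1). The result is
$$\mathbb E\|v_t(Z_t)\|^2\le\mathbb E\|X-Y\|^2-\frac{2\nu d}{1+q}+\frac{E_{X|Y}(t)+E_{Y|X}(1-t)}{(1+q)^2},\tag{2}$$
where $E_{X|Y}(t):=\big(t\nu d-M_{X|Y}(s_t)\big)/t^2$.

**Step 3: integration.** Substitute $t=1/(1+\nu s)$. Then $E_{X|Y}(t)\,|\mathrm dt|$ becomes $\nu\big(\frac{\nu d}{1+\nu s}-M_{X|Y}(s)\big)\mathrm ds$, and this integrand is bounded near $s=0$. Adding independent noise cannot decrease entropy, so
$$2I(X;\sqrt SX+G\mid Y)\ge2h(X|Y)+d\ln\frac S{2\pi e}.$$
By Lemma A.1,
$$\int_0^S\Big(\frac{\nu d}{1+\nu s}-M_{X|Y}(s)\Big)\mathrm ds\le d\ln\big(2\pi e(\nu+1/S)\big)-2h(X|Y).$$
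Therefore
$$\limsup_{t_0\downarrow0}\int_{t_0}^{1-t_0}E_{X|Y}(t)\,\mathrm dt\le\nu\big(d\ln(2\pi e\nu)-2h(X|Y)\big),$$
and the same holds with $X$ and $Y$ exchanged.

By Lemma A.2 and Cauchy–Schwarz, $W_2^2(Z_{t_0},Z_{1-t_0})$ is at most the integral of Eq. (2) over $[t_0,1-t_0]$. As $t_0\downarrow0$, we have $Z_{t_0}\to X$ and $Z_{1-t_0}\to Y$ in $L^2$. This proves the theorem. ∎

### B.2 The information cost of separation

Let $P_{\bar r}$ be the law of two standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $\bar rI$. For another joint law $Q$, define
$$\mathcal I(Q):=\mathbb E_Q\ln\frac{Q(X|Y)}{P_{\bar r}(X|Y)}+\mathbb E_Q\ln\frac{Q(Y|X)}{P_{\bar r}(Y|X)}\ \ge0.$$

**Lemma B.1.** Let $0\le\bar r<\bar c<1$. Suppose that $\mathrm dQ/\mathrm dP_{\bar r}$ is a function of $x$ times a function of $y$, and that $D(Q\|P_{\bar r})<\infty$. Suppose also that $Q$ is concentrated on a product set on which $\|x-y\|^2\ge2(1-\bar c)d$. Then
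$$\mathcal I(Q)\ge d\Lambda(\bar r,\bar c)+\mathbb E_Q\Delta,$$
where
$$\Delta(x,y):=\frac{\|x-\bar ry\|^2+\|y-\bar rx\|^2}{2(1-\bar r^2)}-d-\frac{(1-\bar r^2)\big(\|x-y\|^2-2(1-\bar r)d\big)}{2(1-\bar r\bar c)(\bar c-\bar r)}.$$
For fixed $\bar r,\bar c$, we also have $\mathbb E_{P_{\bar r}}|\Delta|=O(\sqrt d)$.

*Proof.* Finite relative entropy to a Gaussian implies finite second moments and finite entropy. Apply Theorem 5.1 with
$$\lambda=\frac{\bar r}{1-\bar r^2},\qquad\nu=\frac{(1-\bar r^2)(\bar c-\bar r)}{1-\bar r\bar c}.$$
Then $q\le\bar r<1$, $1+q=(1-\bar r^2)/(1-\bar r\bar c)$, and $\nu/(1+q)=\bar c-\bar r$. Every coupling of the marginals of $Q$ lives on the product set, so $W_2^2\ge2(1-\bar c)d$. Rearranging gives
$$h(X|Y)+h(Y|X)\le d\ln(2\pi e\nu)+\frac{(1+q)^2}{2\nu}\big(\mathbb E_Q\|X-Y\|^2-2(1-\bar r)d\big).$$
From the Gaussian conditional densities,
$$\mathcal I(Q)=d\ln\big(2\pi(1-\bar r^2)\big)+\mathbb E_Q\frac{\|X-\bar rY\|^2+\|Y-\bar rX\|^2}{2(1-\bar r^2)}-h(X|Y)-h(Y|X).$$
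Combining the two displays proves the inequality. Under $P_{\bar r}$, the function $\Delta$ is a sum of $d$ i.i.d. centered terms of finite variance, which gives the last claim. ∎

## C Lower Bounds

### C.1 From robust loss to separated sets

Both hard datasets have features of the form $e(X)$. Here $X$ is a standard Gaussian vector in $\mathbb R^{d'}$ with $d'\in\{d-1,d\}$, and $e$ maps into $\mathcal X$. Fix $\xi\in(0,1)$ and draw an independent threshold $\tau$ uniformly from $[-1,1]$. Given a model $f$, define
$$A^\pm:=\big\{x:\ |\|x\|^2-d'|\le\xi d',\ \ \pm(f-\tau)>0\text{ on }\mathcal B_2(e(x),\rho)\big\}.$$
An example *succeeds* if its Gaussian vector lies in the set corresponding to its label.

**Lemma C.1.** We have $\langle e(x),e(y)\rangle<c$ on $A^+\times A^-$. If the dataset is $\delta$-separated with probability $1-o(1)$ and the learner is $\epsilon$-accurate, then the expected fraction of failing examples is at most $\epsilon/2+o(1)$.

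*Proof.* For $(x,y)\in A^+\times A^-$, the two caps of angular radius $\theta$ are disjoint. Their centers are therefore more than $2\theta$ apart.

The norm condition fails with probability $o(1)$. If an example has worst-case loss $\ell$, its threshold condition can fail only when $\tau$ is within $\ell$ of its label. This has probability at most $\ell/2$. Averaging over the examples proves the claim. ∎

We will also use the elementary bound
$$\|x-y\|^2\ge2\|x\|\|y\|\big(1-\cos\angle(x,y)\big).\tag{3}$$

### C.2 Proof of Theorem 4.1(a)

Fix $\bar r\in(0,r)$, and define $\bar c$ by $1-\bar c=(1-\xi)(1-c)$. Let $k=n/2$, $d'=d$ and $e(x)=x/\|x\|$. Draw independent pairs $(X_i,Y_i)\sim P_{\bar r}$ for $i\le k$.

The first $N/2$ clients, jointly called Alice, hold the examples $(e(X_i),+1)$. The others, called Bob, hold $(e(Y_i),-1)$. Inner products concentrate near $\bar r$ within a pair and near $0$ otherwise. The dataset is therefore $\delta$-separated with probability $1-n^2e^{-\Omega(d)}=1-o(1)$.

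Fix the public randomness and $\tau$. The transcript $\Pi$ now determines $A^\pm$. By Lemma C.1 and Eq. (3), $\|x-y\|^2\ge2(1-\bar c)d$ on $A^+\times A^-$. Let $p_i$ be the probability that both examples of pair $i$ succeed.

**One pair.** Put $\Omega_i=(X_{<i},Y_{>i})$, which is independent of $(X_i,Y_i)$. Given $\Omega_i$, the three objects $X_{>i}$, $Y_{<i}$ and $(X_i,Y_i)$ are independent. Each transcript corresponds to a product of a set of Alice's inputs and a set of Bob's inputs. Hence $\Pr[\Pi=\pi\mid X_i=x,Y_i=y,\Omega_i]$ is a function of $x$ times a function of $y$.

This product form persists for the extended transcript
$$\Pi_i:=\big(\Pi,\ \mathbb 1\{X_i\in A^+\},\ \mathbb 1\{Y_i\in A^-\}\big).$$
Let $Q$ be the conditional law of $(X_i,Y_i)$ given $(\Omega_i,\Pi_i)$. Since $\Pi_i$ is discrete, $Q$ almost surely has a bounded density of product form with respect to $P_{\bar r}$. Moreover,
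$$\mathbb E\,\mathcal I(Q)=I(X_i;\Pi_i|Y_i,\Omega_i)+I(Y_i;\Pi_i|X_i,\Omega_i).$$
Apply Lemma B.1 when both indicators equal one, and use $\mathcal I(Q)\ge0$ otherwise. The terms involving $\Delta$ contribute at least $-\mathbb E_{P_{\bar r}}|\Delta|$. Removing the two indicators loses $O(1)$ information. Thus
$$I(X_i;\Pi|Y_i,\Omega_i)+I(Y_i;\Pi|X_i,\Omega_i)\ge p_i\,d\Lambda(\bar r,\bar c)-O(\sqrt d).\tag{4}$$

**Direct sum.** Write $\mathbf X,\mathbf Y$ for the full inputs. Given $(X_{<i},Y_{\ge i})$, the variables $Y_{<i}$ are independent of $X_i$. So $I(X_i;\Pi|Y_i,\Omega_i)\le I(X_i;\Pi|X_{<i},\mathbf Y)$. Similarly, $I(Y_i;\Pi|X_i,\Omega_i)\le I(Y_i;\Pi|Y_{>i},\mathbf X)$. By the chain rule, the left sides of Eq. (4) sum to at most $H(\Pi|\mathbf Y)+H(\Pi|\mathbf X)$.

Each bit is determined by the earlier bits and its writer's input. It therefore contributes nothing to one of these two entropies and at most $\ln2$ to the other. Their sum is at most $\ln2$ times the expected length of $\Pi$.

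Now average over the public randomness and $\tau$. Lemma C.1 gives $\mathbb E\sum_ip_i\ge k-n(\epsilon/2+o(1))$. The cost is therefore at least
$$(1-\epsilon-o(1))\,\frac{nd\,\Lambda(\bar r,\bar c)}{2\ln2}.$$
Letting $\bar r\uparrow r$ and $\xi\downarrow0$ finishes the proof. ∎

### C.3 The information bound in Theorem 4.2

Fix $r_0\in(0,r)$. Let $d'=d-1$ and $e(x)=(\sqrt{1-r_0}\,x/\|x\|,\sqrt{r_0})$. Draw $X_1,\dots,X_n$ independently from $\Gamma$. The features $e(X_i)$ are $\delta$-separated with probability $1-o(1)$. Give $k=\lfloor n/2\rfloor$ examples each label. If one example remains, label it arbitrarily and ignore it below.

Define $\bar c$ by $1-\bar c=(1-\xi)(1-c)/(1-r_0)$. Lemma C.1 and Eq. (3) give $\|x-y\|^2\ge2(1-\bar c)d'$ on $A^+\times A^-$.

Assume that $I(\mathcal S;f)$ is finite. Let $\bar\mu^\pm$ be the average, over the examples labelled $\pm1$, of the conditional law of $X_i$ given $f$. Independence of the $X_i$ and convexity of relative entropy give
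$$I(\mathcal S;f)=I(X_1,\dots,X_n;f)\ge k\,\mathbb E\big[D(\bar\mu^+\|\Gamma)+D(\bar\mu^-\|\Gamma)\big].$$
Let $p^\pm=\bar\mu^\pm(A^\pm)$. Let $\mu^\pm$ be $\bar\mu^\pm$ conditioned on $A^\pm$, with mean $m^\pm$. Splitting the relative entropy over $A^\pm$ and its complement gives $D(\bar\mu^\pm\|\Gamma)\ge p^\pm D(\mu^\pm\|\Gamma)-\ln2$.

When $p^+p^->0$, apply Lemma B.1 in dimension $d'$ with $\bar r=0$ and $Q=\mu^+\otimes\mu^-$. On $A^+\times A^-$ we have $\Delta\ge(\langle x,y\rangle-\xi d')/\bar c$. Also $\|m^-\|\le\sqrt{2d'}$. It follows that
$$D(\bar\mu^+\|\Gamma)+D(\bar\mu^-\|\Gamma)\ge\min(p^+,p^-)\,d'\Big(\ln\frac1{\bar c}-\frac\xi{\bar c}\Big)-\frac{\sqrt{2d'}}{\bar c}\|p^+m^+\|-2\ln2.$$
This bound is trivial when $p^+p^-=0$. Take $\xi$ small enough that the bracket is positive.

By Lemma C.1, $\mathbb E\min(p^+,p^-)\ge\mathbb E[p^++p^--1]\ge1-\epsilon-o(1)$. The vector $p^+m^+$ is the conditional expectation, given $(f,\tau)$, of $\frac1k\sum_{y_i=1}X_i\mathbb 1\{X_i\in A^+\}$. The Gaussian operator norm bound therefore gives
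$$\mathbb E\|p^+m^+\|\le1+\sqrt{d/k}=o(\sqrt d).$$
Finally, let $\xi\downarrow0$ and $r_0\uparrow r$ sufficiently slowly. Then $\bar c\to(c-r)/(1-r)$, which proves the information bound.

The expected length of a transcript is at least $I(\mathcal S;f)/\ln2$. The same lower bound therefore holds for $\mathsf C_1(\epsilon)$. ∎

## D Existence of a One-Round Protocol

### D.1 Cone codes

**Lemma D.1.** Fix $0<s<\beta<\pi/2$, $R>\Lambda(\cos\beta,\cos s)$ and $\xi>0$. For all large $b$, there is a random family of at most $e^{Rb}$ closed cones in $\mathbb R^b$, with an assignment $x\mapsto C(x)\ni x$, such that
$$\Pr\big[\operatorname{dist}(x',C(x))\ge\|x'\|\sin s\big]\ge1-\xi$$
for all nonzero $x,x'$ with $\angle(x,x')\ge\beta$.

*Proof.* Choose $s'\in(s,\beta)$ with $\Lambda(\cos\beta,\cos s')<R$. Define $\phi\in(0,\pi/2)$ by $\tan\phi=(\cos s'-\cos\beta)/\sin s'$, and put $\psi=\phi+s'$. The addition formulas give
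$$\cos\psi=\cos\phi\cos\beta>0,\qquad\frac{\sin\psi}{\sin\phi}=\frac{1-\cos\beta\cos s'}{\cos s'-\cos\beta}<e^R.$$
Draw $M=\lfloor e^{Rb}\rfloor-1$ groups, each of $L=\lceil(\sin\psi)^{-b}\rceil$ independent uniform unit vectors. The cone of a group consists of $0$ and all vectors within angle $\phi$ of some member. Let $C(x)$ be the first such cone containing $x$, or $\mathbb R^b$ if there is none. The latter event has probability at most $\exp(-ML\,\omega_b(\phi))\to0$.

Take $x,x'$ to be unit vectors. Condition on the position of the first codeword $w$ within angle $\phi$ of $x$. Then $w$ is uniform on that cap. Its component along $x$ tends to $\cos\phi$ in probability, and its orthogonal component has a uniform direction. Hence $\langle w,x'\rangle\le\cos\phi\cos\beta+o(1)<\cos(\phi+s)$ with probability $1-o(1)$, uniformly in $x'$.

Every other member of the group is uniform either on the sphere or outside the cap. The probability that one of them is within angle $\phi+s$ of $x'$ is at most $L\,\omega_b(\phi+s)/(1-\omega_b(\phi))$. This tends to zero because $\phi+s<\psi$. Outside these events, $\angle(x',C(x))\ge s$. ∎

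### D.2 Scores that separate the examples

Given $\eta$, choose $2\theta<s<\beta<\alpha$ and $R>\Lambda(\cos\beta,\cos s)$ with $R/(2\ln2)<R_{\rm fed}+\eta/2$. Next choose $\xi$ sufficiently small. Then choose a constant $b\ge2/\eta$ sufficiently large.

Let $B=\lceil d/b\rceil$, and pad inputs with zeros to dimension $Bb$. With $\mathsf O$ the public orthogonal matrix, let $x^l\in\mathbb R^b$ be block $l$ of $\sqrt B\,\mathsf Ox$. Thus $\frac1B\sum_l\|x^l\|^2=1$ on $\mathcal X$. Each block uses an independent code from Lemma D.1, and $C_{i,l}$ is the cone assigned to $x_i^l$.

Let $\chi:\mathbb R^b\to[0,1]$ be Lipschitz and compactly supported, with $\chi(z)=1$ for $\|z\|^2\le1/\xi$. Define
$$F_i(x):=\frac1B\sum_{l=1}^B\chi(x^l)\operatorname{dist}(x^l,C_{i,l})^2\in[0,1].\tag{5}$$

**Lemma D.2.** Let $\mathcal S$ be $\delta$-separated. With probability $1-n^2e^{-\Omega(d)}$, for all $i\ne j$,
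$$F_i\le\sin^2\theta\ \text{ on }\mathcal B_2(x_i,\rho),\qquad F_i\ge\sin^2(s/2)\ \text{ on }\mathcal B_2(x_j,\rho).$$

*Proof.* Fix $i\ne j$ and put $t=\langle x_i,x_j\rangle\le\cos\alpha$. The pair $(\mathsf Ox_i,\mathsf Ox_j)$ has the law of $(u,tu+\sqrt{1-t^2}\,u')$, where $(u,u')$ is the Gram–Schmidt orthonormalization of independent Gaussian vectors $g,g'\in\mathbb R^{Bb}$. With probability $1-e^{-\Omega(d)}$, the Gram matrix of $(g,g')/\sqrt{Bb}$ is entrywise within $\xi$ of the identity.

Call a block *regular* if the Gram matrix of its part of $(g,g')/\sqrt b$ is within $\xi$ of the identity. These events are independent, and each has probability at least $1-\xi$ for large $b$. In a regular block, the Gram matrix of $(x_i^l,x_j^l)$ is within $O(\xi)$ of that of $(x_i,x_j)$, with an absolute constant. So $\angle(x_i^l,x_j^l)\ge\beta$ and $\|x_j^l\|^2\ge1-O(\xi)$.

Apply Hoeffding's inequality first to the regular blocks, and then to the codes given $\mathsf O$. With probability $1-e^{-\Omega(d)}$, all but $4\xi B$ blocks satisfy
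$$\operatorname{dist}(x_j^l,C_{i,l})^2\ge(1-O(\xi))\sin^2s.$$
Take a union bound over $i$ and $j$.

For $T\subseteq[B]$, let $C_i^T=\{x\in\mathbb R^{Bb}:x^l\in C_{i,l}\text{ for all }l\in T\}$. This closed cone contains $x_i$, and
$$\operatorname{dist}(x,C_i^T)^2=\frac1B\sum_{l\in T}\operatorname{dist}(x^l,C_{i,l})^2.$$
For unit $x$, we have $\arcsin\operatorname{dist}(x,C_i^T)=\min\{\angle(x,C_i^T),\pi/2\}$. This function is $1$-Lipschitz in the angular metric. Taking $T=[B]$ proves the first bound.

For $\tilde x\in\mathcal B_2(x_j,\rho)$, take $T=\{l:\|\tilde x^l\|^2\le1/\xi\}$, which omits at most $\xi B$ blocks. Since $\theta+s/2<s$, for small $\xi$ we get
$$\operatorname{dist}(x_j,C_i^T)^2\ge(1-O(\xi))\sin^2s\ge\sin^2(\theta+s/2).$$
Therefore $F_i(\tilde x)\ge\operatorname{dist}(\tilde x,C_i^T)^2\ge\sin^2(s/2)$. ∎

### D.3 A two-layer network

**Lemma D.3.** The messages determine a two-layer ReLU network $f$ of width $\mathrm{poly}(n,d)$ with $|f|\le2n+2$ on $\mathcal X$. On the event of Lemma D.2, $\mathcal L_{\mathcal A^*}(f)\le3/d$.

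*Proof.* We use Barron's Fourier method [Bar93]. Let $\|F\|_*$ be the infimum of $\int(1+\|w\|/\sqrt B)^2\,\mathrm d|\mu|(w)$ over representations $F(x)=\int e^{\mathrm i\langle w,x\rangle}\,\mathrm d\mu(w)$ on $\mathcal X$. The weight is submultiplicative, so $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

Put $\zeta=\frac14(\sin^2(s/2)-\sin^2\theta)$. Each block function in Eq. (5) is defined on $\mathbb R^b$, and its support and Lipschitz constant are bounded independently of the cone. Convolve it with a Gaussian of fixed small variance, changing it by at most $\zeta/2$. The resulting average $\tilde F_i$ has $\|\tilde F_i\|_*=O(1)$. Then $H_i=(\tilde F_i+\zeta/2)/(1+\zeta)$ takes values in $[0,1]$, lies within $\zeta$ of $F_i$, and has $\|H_i\|_*=O(1)$.

Let $t_*=\sin^2\theta+2\zeta$ and $k=\lceil\ln(nd)/(2\zeta^2)\rceil$. Define
$$p(t)=\sum_{j\le kt_*}\binom kjt^j(1-t)^{k-j},\qquad f^*=y_0\Big(2\sum_{i:\,y_i=y_0}p(H_i)-1\Big).\tag{6}$$
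Always $|f^*|\le2n+1$. On the event of Lemma D.2, Hoeffding's inequality shows that $p(H_i)$ is within $1/(nd)$ of $1$ on the $i$-th cap and within $1/(nd)$ of $0$ on the other caps. Hence $|f^*-y_j|\le2/d$ on every $\mathcal B_2(x_j,\rho)$. Moreover, $\|p(H_i)\|_*\le(1+2\|H_i\|_*)^k$, so $\|f^*\|_*\le\mathrm{poly}(n,d)$.

Every twice continuously differentiable $g$ on $[-1,1]$ satisfies
$$g(t)=g(-1)+g'(-1)(t+1)_++\int_{-1}^1g''(a)(t-a)_+\,\mathrm da.$$
Apply this to each cosine in a Fourier representation of $f^*$. We obtain $f^*(x)=V_0\,\mathbb E[\pm(\langle u,x\rangle+a)_+]$ for a random signed neuron with $\|u\|,|a|\le1$, where $V_0=O(B\|f^*\|_*)$.

By symmetrization and contraction, averaging $m$ independent copies gives expected uniform error $O(V_0/\sqrt m)$ on $\mathcal X$. So some network of width $O(V_0^2d^2)$ is uniformly within $1/d$ of $f^*$. ∎

**Proof of Theorem 4.1(b).** Each example is encoded with probability $1/2$. For large $d$, the cost is at most
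$$n+\frac n2B\Big\lceil\frac{Rb}{\ln2}\Big\rceil\le(R_{\rm fed}+\eta)nd.$$
Encoding an example takes one matrix-vector product and a search of constant size in each block. By Lemmas D.2 and D.3, the expected robust loss is at most $3/d+O(n^3)e^{-\Omega(d)}=o(1)$. ∎

**Remark D.4 (Real labels).** For labels in $[-1,1]$, encode every example and send its label $\hat y_i$ rounded to precision $1/d$. Use $f^*=\sum_i\hat y_i\,p(H_i)$. The same proof gives vanishing loss at any rate above $2R_{\rm fed}$. This covers every loss in [LSY22], since each is bounded by the absolute loss.

## E Pooled Data

**Lemma E.1.** For $N=1$ and every fixed $\eta>0$, there is a protocol with expected robust loss $o(1)$ and cost at most $(R_{\rm pool}+\eta)nd$ for large $d$.

*Proof.* We have $1-\sin^2\theta/\sin^2(\alpha/2)=(c-r)/(1-r)$. We can therefore choose $\kappa<1$ with
$$\kappa\delta/2>\sin\theta,\qquad-\tfrac12\log_2(1-\kappa^2)<R_{\rm pool}+\eta/2.$$
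Let $\xi>0$ be a small constant, and put $D_{ij}=\|x_i-x_j\|$.

**Step 1: approximate distances.** The client sends the labels. It also sends a Johnson–Lindenstrauss embedding of the points in dimension $O_\xi(\log n)$, rounded to a fixed net. This takes $O_\xi(n\log n)=o(nd)$ bits. It gives both parties numbers $E_{ij}$ with $D_{ij}^2+\xi\le E_{ij}\le D_{ij}^2+2\xi$.

**Step 2: a common covariance.** As in John's ellipsoid argument, both parties find the matrix $K$ of largest determinant in
$$\{K\succeq0:\ K_{ii}\le1,\ \ K_{ii}+K_{jj}-2K_{ij}\le E_{ij}\text{ for }i\ne j\}.$$
This compact convex set contains $\frac\xi2I$, so the maximizer is positive definite and unique. The set also contains the Gram matrix $G$ of the data. The derivative of $\ln\det$ at $K$ in direction $G-K$ is therefore nonpositive, which means $\operatorname{tr}(K^{-1}G)\le n$.

**Step 3: a noisy copy.** Let $\Xi\in\mathbb R^{n\times d}$ have independent columns with law $\mathcal N(0,K/d)$, and write $\Xi_i$ for its rows. Let $Q$ be the law of $\Xi$. Let $P$ be the law of the matrix with rows $z_i=\kappa x_i+\sqrt{1-\kappa^2}\,\Xi_i$. Then
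$$D(P\|Q)=\frac{nd}2\ln\frac1{1-\kappa^2}+\frac{\kappa^2d}2\big(\operatorname{tr}(K^{-1}G)-n\big)\le\frac{nd}2\ln\frac1{1-\kappa^2}.$$
By Lemma A.3, the client can convey a sample from $P$ within the claimed cost.

**Step 4: decoding.** The server outputs $f(x)=y_{j(x)}$, where $j(x)$ maximizes $\langle z_j,x\rangle$. With probability $1-n^2e^{-\Omega(d)}$, we have $|\langle\Xi_i,x_j\rangle|\le\xi$ and $\|\Xi_i-\Xi_j\|^2\le D_{ij}^2+3\xi$ for all $i,j$. On a $\delta$-separated dataset and for small $\xi$, it follows that for all $i\ne j$,
$$\frac{\langle z_i-z_j,x_i\rangle}{\|z_i-z_j\|}\ge\frac{\kappa D_{ij}^2/2-2\xi}{\sqrt{D_{ij}^2+7\xi}}>\sin\theta.$$
Thus $\langle z_i-z_j,\tilde x\rangle>0$ throughout $\mathcal B_2(x_i,\rho)$, and the robust loss is zero. On the remaining event it is at most $2$. ∎

**Completing Theorems 4.1 and 4.2.** The lower bounds are in Appendix C. For the upper bounds, fix $\eta\in(0,\epsilon)$. With public probability $\epsilon-\eta$, send nothing and output $f=0$, which has loss $1$. Otherwise run Algorithm 1, or the protocol of Lemma E.1 when $N=1$.

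For large $d$ the resulting protocol is $\epsilon$-accurate. Its cost is at most $(1-\epsilon+\eta)(R+\eta)nd$, where $R$ is $R_{\rm fed}$ or $R_{\rm pool}$ respectively. Letting $\eta\downarrow0$ completes both proofs. ∎

## References

- [ABV23] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
- [AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- [BBCR13] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.
- [BBF+21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.
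- [BR14] M. Braverman, A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.
- [BS21] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- [CFM24] T. Courtade, M. Fathi, D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465, 2024.
- [EYS25] A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- [Fat18] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.*, 2018.
- [FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- [GCL+19] R. Gao, T. Cai, H. Li, C.-J. Hsieh, L. Wang, J. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.
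- [GPSS17] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- [KMY25] Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- [LE18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- [LJZ+22] B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. *NeurIPS*, 2022.
- [LSY22] X. Li, Z. Song, J. Yang. Federated adversarial learning: A framework with convergence analysis. arXiv:2208.03635, 2022.
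- [MMR+17] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- [MMS+18] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- [MS23] H. Malamut, M. Sylvestre. Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
- [SDCV21] D. Shah, P. Dube, S. Chakraborty, A. Verma. Adversarial training in communication constrained federated learning. arXiv:2103.01319, 2021.
- [WZ76] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- [ZPD+20] Y. Zhang, O. Plevrakis, S. Du, X. Li, Z. Song, S. Arora. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. *NeurIPS*, 2020.
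- [ZRSB20] G. Zizzo, A. Rawat, M. Sinn, B. Buesser. FAT: Federated adversarial training. arXiv:2012.01791, 2020.
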